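# Stochastic Variance-Reduced Policy Gradient Without Bounded Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SVRPG algorithm of Papini et al. (2018) finds a policy with $\mathbb E\|\nabla J\|^2\le\epsilon$ from $O(\epsilon^{-5/3})$ trajectories, against $O(\epsilon^{-2})$ for REINFORCE, provided that its importance weights have variance at most a constant $W$. We show that the speed-up rests on this assumption. With the best step size, epoch length and batch sizes, the worst-case number of trajectories is, up to absolute constants,
$$\min\Big\{\Big(\frac{W}{\log^2W}\Big)^{1/3}\epsilon^{-5/3},\ \frac{\epsilon^{-2}}{\log^2(1/\epsilon)}\Big\}.$$
Without the assumption, SVRPG therefore gains only a factor $\log^2(1/\epsilon)$. Long epochs can do worse than slow it down. On a bandit with four actions and two parameters, SVRPG with the usual $\epsilon^{-5/3}$ tuning visits no $\epsilon$-stationary policy for $\exp(\Omega(\epsilon^{-1/6}))$ trajectories. Finally, a data-dependent epoch length restores the rate $O(\epsilon^{-5/3})$ with no assumption on the weights.

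## 1. Introduction

Stochastic Variance-Reduced Gradient (SVRG; Johnson & Zhang, 2013) computes an accurate gradient at a snapshot and then corrects it cheaply for an epoch of many steps. Its advantage comes from making the epochs long. In Reinforcement Learning (RL), the data distribution moves with the policy, so the correction needs importance weights, and these deteriorate as the policy leaves the snapshot. Long epochs are thus both the source of the speed-up and a threat to it.

Papini et al. (2018), who introduced Stochastic Variance-Reduced Policy Gradient (SVRPG), handled this conflict by assuming that the weights have bounded variance. They noted that the epoch length has to be managed so that the assumption holds. Under the same assumption, Xu et al. (2019) improved the sample complexity from $O(\epsilon^{-2})$ to $O(\epsilon^{-5/3})$. Later authors found the assumption unrealistic and designed other algorithms to avoid it (Zhang et al., 2021; Paczolay et al., 2026). This leaves open whether SVRPG itself needs it. Bounded scores already control the weights between nearby policies, so one could hope that a better analysis, or a better tuning, would remove it. We show that neither can.

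Section 2 fixes the setting and Section 3 explains what goes wrong in long epochs. Section 4 gives the exact complexity of SVRPG and an example on which it cycles. Section 5 shows how an adaptive epoch length repairs the algorithm. All proofs are in the appendix.

## 2. Preliminaries

### 2.1 Policy Gradient

A policy with parameter $\theta\in\mathbb R^d$ induces a density $p_\theta$ over the trajectories $\tau$ of an episodic Markov decision process. Its performance is $J(\theta)=\mathbb E_{p_\theta}[\mathcal R(\tau)]$, where $\mathcal R$ is the return. The REINFORCE estimator $g(\tau|\theta)=\mathcal R(\tau)\nabla\log p_\theta(\tau)$ is unbiased for $\nabla J(\theta)$ (Williams, 1992). A policy is $\epsilon$-stationary if $\|\nabla J(\theta)\|^2\le\epsilon$.

Our hard problems are bandits: one state, one step, finitely many actions and deterministic rewards. On these, REINFORCE and G(PO)MDP coincide. Replacing each action by a unit interval makes the action space continuous without changing anything.

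### 2.2 Stochastic Variance-Reduced Policy Gradient

SVRPG has a step size $\alpha$, an epoch length $m$, batch sizes $N$ and $B$, and a number of epochs $S$. Each epoch starts from a snapshot $\tilde\theta=\theta_0$, the last iterate of the previous epoch, and proceeds as follows.

1. Draw $N$ trajectories from $p_{\tilde\theta}$ and let $\tilde\mu$ be the average of $g(\tau|\tilde\theta)$.
2. For $t=0,\dots,m-1$, draw $B$ trajectories from $p_{\theta_t}$ and set $\theta_{t+1}=\theta_t+\alpha v_t$, where $v_t$ is $\tilde\mu$ plus the average of the *corrections*
$$c_t(\tau)=g(\tau|\theta_t)-\omega(\tau)g(\tau|\tilde\theta)=\mathcal R(\tau)\,\frac{\nabla p_{\theta_t}(\tau)-\nabla p_{\tilde\theta}(\tau)}{p_{\theta_t}(\tau)},\qquad \omega=\frac{p_{\tilde\theta}}{p_{\theta_t}}.\tag{1}$$

The output $\theta_A$ is uniform among the $T=Sm$ iterates, and the run uses $S(N+mB)$ trajectories. With $m=1$ the iterates are those of mini-batch REINFORCE. We write
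$$v_t=\nabla J(\theta_t)+e+\xi_t,\qquad e=\tilde\mu-\nabla J(\tilde\theta).\tag{2}$$
The snapshot error $e$ is fixed during the epoch, and $\xi_t$ has mean zero given the past. We say that $t$ steps take *time* $\alpha t$, so an epoch takes time $\Lambda=\alpha m$.

## 3. Importance Weights in Long Epochs

Three effects govern the choice of $\Lambda$. We describe them informally here.

**Snapshot cost.** Climbing a gentle slope takes time $1/\epsilon$, and each snapshot needs about $1/\epsilon$ trajectories. Snapshots therefore cost $\epsilon^{-2}/\Lambda$ in total, and any gain over REINFORCE requires a large $\Lambda$.

**Weight noise.** Even with bounded scores, a displacement of $\log W$ can create weights of variance $W$. Covering this distance in one epoch uses up only $(\log^2W)/\Lambda$ of the available improvement in $J$. Once $\Lambda\gg\log^2W$, this can happen in many epochs.

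**Stale force.** Suppose that an action is common at the snapshot and later becomes too rare to be drawn. Its contribution to $\tilde\mu$ is then never subtracted. The estimator is still unbiased, but on almost every run the iterate feels a constant extra force until the epoch ends. This force can undo the progress made in the epoch and prepare the same failure in the next one.

## 4. The Complexity of SVRPG

We use normalized versions of the assumptions of Papini et al. (2018).

**Assumption 4.1 (On returns and policy derivatives).** For all $\theta$ and $\tau$, we have $|\mathcal R(\tau)|\le1$, $\|\nabla\log p_\theta(\tau)\|\le1$ and $\|\nabla^2\log p_\theta(\tau)\|_{\rm op}\le1$.

Their Assumption 4.1 reduces to this one after rescaling rewards and parameters. Our bandits satisfy their Assumptions 4.1 and 4.2 with $G=F=V=R=1$.

**Assumption 4.2 (On importance weights).** For all $\theta,\tilde\theta$, we have $\mathrm{Var}_{p_\theta}[p_{\tilde\theta}/p_\theta]\le W$.

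This is their Assumption 4.3. We allow $W=\infty$, meaning that nothing is assumed. Let $n_W(\epsilon)$ be the least value of $S(N+mB)$ over all $(\alpha,m,N,B,S)$ that guarantee $\mathbb E\|\nabla J(\theta_A)\|^2\le\epsilon$ on every problem satisfying both assumptions. The tuning may depend on $\epsilon$ and $W$.

**Theorem 4.3 (Exact complexity).** There are absolute constants $c,C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $W\in[2,\infty]$,
$$\frac{c}{\epsilon^2\Lambda_*}\le n_W(\epsilon)\le\frac{C}{\epsilon^2\Lambda_*},\qquad \Lambda_*=\max\Big\{\Big(\frac{\log^2W}{W\epsilon}\Big)^{1/3},\ \log^2\frac1\epsilon\Big\}.$$
The first entry of the maximum is read as $0$ when $W=\infty$. The lower bound uses only bandits with at most two parameters.

Three consequences follow:

I) Without Assumption 4.2, the complexity is $\Theta(\epsilon^{-2}/\log^2(1/\epsilon))$.

II) The same is already true for $W=1/\epsilon$, so a polynomial speed-up needs $W$ to be polynomially smaller than $1/\epsilon$.

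III) For constant $W$, the rate of Xu et al. (2019) cannot be improved.

A lower bound on an average might be caused by a few bad iterates, which a different output rule would discard. The next theorem shows that long epochs can make every iterate bad.

**Theorem 4.4 (Cycling).** There are absolute constants $c,C>0$ with the following property. For every integer $n\ge C$ there is a bandit with four actions and two parameters, satisfying Assumption 4.1, such that whenever
$$\alpha\le1,\quad \alpha m\ge C\log^2n,\quad N\ge C\log^3n,\quad B\ge C\log n,\quad S(N+mB)\le n,$$
with probability at least $1-1/n$ every iterate of SVRPG has $\|\nabla J\|\ge c/\log n$.

The bandit depends only on $n$, and its weight variance is $O(n^3)$. Consider the tuning that gives $O(\epsilon^{-5/3})$ for constant $W$: a constant $\alpha\le1$, $m\asymp\epsilon^{-1/3}$, $B\asymp\epsilon^{-2/3}$ and $N\asymp1/\epsilon$. Taking $\log n$ to be a small multiple of $\epsilon^{-1/6}$ shows that SVRPG visits no $\epsilon$-stationary policy for $\exp(\Omega(\epsilon^{-1/6}))$ trajectories. On the same bandit, REINFORCE needs $O(\epsilon^{-2})$.

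## 5. Remarks on the Epoch Length

### 5.1 Adaptive Epoch Length

The experiments of Papini et al. (2018) end epochs by a data-dependent heuristic. Theorem 4.3 shows that a constant epoch length cannot replace such a rule. A simple rule suffices: *take a new snapshot after $m$ steps, or as soon as $\|\theta_t-\tilde\theta\|>1$.*

**Theorem 5.1.** Let Assumption 4.1 hold and let $\epsilon\le1$. Run SVRPG with this rule for $T=\lceil32/\epsilon\rceil$ steps, with $\alpha=1/4$, $m=\lceil\epsilon^{-1/3}\rceil$, $B=30m^2$ and $N=\lceil4/\epsilon\rceil$. Then $\mathbb E\|\nabla J(\theta_A)\|^2\le\epsilon$, and the expected number of trajectories is $O(\epsilon^{-5/3})$.

Adaptive and constant epoch lengths thus have different worst-case exponents.

### 5.2 Scope

Our lower bounds concern Algorithm 2 of Papini et al. (2018) with constant meta-parameters. They also cover its variant that skips the mini-batch at $t=0$, which has the same iterates. We do not analyse the Adam-based or self-normalized variants, or time-varying schedules. Theorem 5.1 describes SVRPG and is not the best rate among all algorithms.

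## 6. Related Work

The closest work is Xu et al. (2019). The first branch of our upper bound is their result with the dependence on $W$ tracked and slightly sharpened. The epoch analysis behind it goes back to Reddi et al. (2016), and we use the form of the ascent inequality found in Li et al. (2021). As far as we know, no earlier lower bound shows that the weight assumption is needed.

Recursive estimators reach $O(\epsilon^{-3/2})$ under that assumption (Xu et al., 2020). It can be avoided by truncating steps (Zhang et al., 2021) or by defensive sampling (Paczolay et al., 2026; Cesani et al., 2026). Reusing all past trajectories gives a dimension-dependent $\tilde O(1/\epsilon)$ (Montenegro et al., 2025). These works change the algorithm, and do not show that SVRPG fails.

Building on Arjevani et al. (2023), Paczolay et al. (2026) prove lower bounds of $\Omega(\epsilon^{-2})$ for one-policy feedback and $\Omega(\epsilon^{-3/2})$ for coupled two-policy feedback, in our convention for $\epsilon$. Their model hides states and actions. SVRPG uses two-policy feedback, yet we show that it nearly meets the larger bound, on ordinary bandits. Drori & Shamir (2020) give algorithm-specific lower bounds for stochastic gradient descent.

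That an importance sampling estimate can typically lie far from its mean is well known (Chatterjee & Diaconis, 2018). Defazio & Bottou (2019) observed that SVRG loses its variance reduction when iterates leave the snapshot quickly. Ending an epoch on exit from a ball is also a known device (Fang et al., 2019), and Dubois-Taine et al. (2021) study another adaptive termination test for SVRG.

## 7. Conclusion

We have determined the worst-case complexity of SVRPG up to constants, as a function of the accuracy and of the weight variance. Its polynomial speed-up disappears when that variance is unrestricted, and long epochs can make it cycle. An adaptive snapshot rule recovers the speed-up. Whether the Adam-based rule of Papini et al. does so remains open.

## A. Proofs

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

### Definitions

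**Rescaling.** Call a problem *$\Gamma$-bounded* if $|\mathcal R|\le\Gamma$, $\|\nabla\log p_\theta\|\le\Gamma$ and $\|\nabla^2\log p_\theta\|_{\rm op}\le\Gamma^2$. Dividing the rewards by $\Gamma$ and using the parameter $\Gamma\theta$ gives a problem that satisfies Assumption 4.1. The weights are unchanged and the gradients are divided by $\Gamma^2$. SVRPG with step $\alpha$ on the new problem is SVRPG with step $\alpha/\Gamma^3$ on the old one.

All bandits below are $\Gamma$-bounded for every sufficiently large absolute $\Gamma$. Hence, once the step size is known to be bounded, we may assume that it is below any given absolute constant.

**Steered bandits.** Suppose we are given a target function $J$ and some *special* actions with rewards $r_j$ and probabilities $q_j(\theta)$, where $\sum_jq_j\le1/10$. Suppose that the $r_j$ and the first two derivatives of $\log q_j$ are bounded by an absolute constant. Suppose also that $h=J-\sum_jr_jq_j$ and its first two derivatives are bounded by an absolute constant $C_h$. We add two actions:

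- a *steering* action, with reward $20C_h$ and probability $p^+=\frac14+\frac{h}{20C_h}\in[0.2,0.3]$;
- a *null* action, with reward $0$ and the remaining probability, which lies in $[0.6,0.8]$.

The resulting bandit has performance $J$ plus a constant. By (1), the steering action has correction $(\nabla h(\theta_t)-\nabla h(\tilde\theta))/p^+(\theta_t)$, and the null action has correction $0$.

We fix a smooth odd function $\mathrm{sat}:\mathbb R\to[-2,2]$ with bounded derivatives, such that $0\le\mathrm{sat}'\le1$ and $\mathrm{sat}(z)=z$ on $[-1,1]$.

### Basic Lemmas

These two lemmas give the upper bounds, and both assume Assumption 4.1. Write $\delta_t=\|\theta_t-\tilde\theta\|$, and let $\mathbb E_t$ denote expectation given the past.

**Lemma A.1.** We have $\|c_t\|\le2\delta_t\exp(\delta_t)$. Under Assumption 4.2 with $2\le W<\infty$, we also have $\mathbb E_t\|c_t\|^2\le48\,\delta_t^2\,W/\log^2W$.

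*Proof.* Assumption 4.1 gives $\|\nabla^2p_\theta\|_{\rm op}\le2p_\theta$. It also gives $p_\theta\le\exp(\delta_t)p_{\theta_t}$ on the segment from $\tilde\theta$ to $\theta_t$. The first claim follows from (1).

If $\delta_t\le\frac14\log W$, the first claim gives $\|c_t\|^2\le4\sqrt W\delta_t^2$, and $\log^2W\le3\sqrt W$. Otherwise, $\mathbb E_t\|c_t\|^2\le\mathbb E_t(1+\omega)^2\le3W\le48\delta_t^2W/\log^2W$. ∎

**Lemma A.2.** Let $\alpha=1/4$. Let $\sigma\le m$ be a stopping time within an epoch, and let $V=\sum_{t<\sigma}\|v_t\|^2$. Suppose that $\mathbb E_t\|c_t\|^2\le\kappa\delta_t^2$ for $t<\sigma$, and that $B\ge\kappa m^2$. Then, given the start of the epoch,
$$\mathbb E\sum_{t<\sigma}\|\xi_t\|^2\le\frac{\kappa m^2}{16B}\mathbb EV,\tag{3}$$
$$8\,\mathbb E[J(\theta_\sigma)-J(\tilde\theta)]\ge\mathbb E\sum_{t<\sigma}\|\nabla J(\theta_t)\|^2+\frac14\mathbb EV-\frac mN.\tag{4}$$

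*Proof.* The function $J$ is 2-smooth. Expanding $\langle\nabla J(\theta_t),v_t\rangle$ by polarization gives
$$8\big(J(\theta_{t+1})-J(\theta_t)\big)\ge\|\nabla J(\theta_t)\|^2+\tfrac12\|v_t\|^2-\|e+\xi_t\|^2.\tag{5}$$
By Cauchy–Schwarz, $\delta_t^2\le mV/16$ for $t\le\sigma$. Since $\mathbb E_t\|\xi_t\|^2\le\kappa\delta_t^2/B$, this proves (3). To obtain (4), sum (5) and use (3), $\mathbb E_t\xi_t=0$ and $\mathbb E\|e\|^2\le1/N$. ∎

### Ancillary Lemmas

These three lemmas give the lower bound in Theorem 4.3.

**Lemma A.3 (Step size and total time).** There are two-action bandits, satisfying Assumptions 4.1 and 4.2 with $W=2$, on which the following hold.

(a) If $\alpha\ge300$, every iterate has $|J'|\ge1/16$.

(b) For any $\alpha$, every iterate has $J'^2\ge c\min\{1,1/(\alpha T)\}$.

*Proof.* Give the actions rewards $\pm1$ and probabilities $(1\pm J)/2$, where $J(\theta)=\frac12\sin(\beta\theta)$ and $\beta\le1/4$. Start at $0$. Assumption 4.1 holds, and the weight variance is at most $4/3$.

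(a) Choose $\beta\in[1/8,1/4]$ with $\alpha\beta^2/2\in2\pi\mathbb Z$. Whenever $\beta\theta\in2\pi\mathbb Z$, both actions give $g=\beta/2$. The correction between two such points is zero. By induction, all iterates are such points.

(b) We always have $|g|\le\beta$ and $|c_t|\le2\beta$. With $\beta^2=\min\{1/16,1/(3\alpha T)\}$, every iterate has $|\beta\theta|\le1$. Hence $J'^2\ge\beta^2/16$. ∎

**Lemma A.4 (Snapshot noise).** If $\alpha\le1/2$ and $\alpha T\ge4$, there is a three-action bandit with weight variance at most $2$ on which $\mathbb EJ'(\theta_A)^2\ge c\min\{1,\Lambda\}/N$.

*Proof.* Call the parameter $y$ and start at $0$. On $[-1,1]$, let $J=-y^2/20$. Two actions have reward $1$ and probabilities $\frac14(1+J\pm y/100)$. The third has reward $-1$ and probability $\frac12(1-J)$. Outside $[-1,1]$, replace $y$ by $\mathrm{sat}(y)$.

On $[-1,1]$, let $\rho\in[0.9,1.1]$ be the reciprocal of $1+J\pm y/100$ or of $1-J$, according to the action drawn. Then $g=\rho(J'\pm1/100)$ for the first two actions and $g=\rho J'$ for the third. The first two values differ by at least $1/100$, so $\mathrm{Var}[g]\ge c$. Every correction equals $-\rho\,(y_t-\tilde y)/10$.

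We first show that the iterates never leave $[-1,1]$. By the form of the correction and induction on $t$, we have $y_t=\tilde y+10b_t\tilde\mu$, where
$$b_0=0,\qquad b_{t+1}=(1-\alpha\bar\rho_t/10)\,b_t+\alpha/10,$$
and $\bar\rho_t$ is the mini-batch average of $\rho$. Thus $0\le b_t\le10/9$. Moreover, $10\tilde\mu=-\bar\rho\tilde y+\zeta$, with $\bar\rho\in[0.9,1.1]$ and $|\zeta|\le0.11$. Therefore
$$|y_t|\le|1-b_t\bar\rho|+0.11b_t\le\max\{1-0.9b_t,\,2/9\}+0.11b_t\le1.$$

Since $J'$ is linear on $[-1,1]$, put $\lambda=1-\alpha/10$ and use (2). The mean of $y_t$, given the past up to and including the snapshot batch, is $\lambda^t\tilde y+10(1-\lambda^t)e$. By Jensen's inequality,
$$\mathbb Ey_t^2\ge\lambda^{2t}\,\mathbb E\tilde y^2+c(1-\lambda^t)^2/N.\tag{6}$$

If $\Lambda\ge1$, then $m\ge2$, and (6) is at least $c/N$ for all $t\ge m/2$.

If $\Lambda<1$, then $1-\Lambda/10\le\lambda^m\le1-c\Lambda$. Iterating (6) with $t=m$ gives $\mathbb E\tilde y^2\ge c\Lambda/N$ in every epoch $s\ge1/\Lambda$. These are at least half of the epochs, and (6) extends the bound to all their iterates. ∎

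**Lemma A.5 (Weight noise).** There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $w\ge2$ and $\nu=\alpha w/B$, and let $k\in[1,S]$ be an integer with $k\nu\le1$. Suppose that
$$\alpha,\qquad\nu,\qquad\frac1{\nu N},\qquad\frac{k\log^2w}{\Lambda},\qquad\frac{k^2\log^2w}{N}\qquad\text{are all at most }c_0.$$
Then there is a bandit with weight variance at most $w$ on which $\mathbb E\|\nabla J(\theta_A)\|^2\ge ck\nu/S$.

*Proof.* The coordinate $x$ will carry the iterate away from each snapshot, and the coordinate $y$ will register the resulting noise.

*Construction.* Let $\theta=(x,y)$, starting at $0$. Put $\ell=\sqrt{\Lambda/k}\ge\log w$ and $\beta=8\ell/\Lambda$. The target is
$$J=U(x)+\cos y,\qquad U(x)=100\,\mathrm{sat}(\beta x/100).$$
Thus $0\le U'\le\beta$, and $U'=\beta$ for $|x|\le12k\ell$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ of period 12, equal to $0$ on $[0,1]$ and to $1$ on $[2,11]$. For each $j\in\{0,\dots,11\}$ and $f\in\{\sin,\cos\}$, take two special actions with rewards $+1$ and $-1$. Each has probability
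$$q_{j,f}=w^{-\phi(x/\ell-j)}\,(2+f(y))/1440.$$
In the steered bandit, $h=J$. The weight variance is $\sum_a(\pi_{\tilde\theta}(a)-\pi_\theta(a))^2/\pi_\theta(a)$. The special actions contribute at most $(3w+1)/10$ to it, and the other two at most $0.12$. So it is at most $w$.

*Step 1: the motion of $x$.* For epoch $s$, define
$$D_s=\max_{t\le m}\Big|\alpha\sum_{i<t}(e^x+\xi_i^x)\Big|,$$
where superscripts denote coordinates. By (1),
$$\mathbb E(e^x)^2\le\frac CN\Big(\beta^2+\frac{\log^2w}{\ell^2}\Big),\qquad\mathbb E_t(\xi^x_t)^2\le\frac CB\Big(\beta^2+\frac{w\log^2w}{\ell^2}\Big).$$
Doob's inequality gives
$$\frac{\mathbb ED_s^2}{\ell^2}\le C\Big(\frac1N+\frac{k^2\log^2w}{N}+\frac1{mB}+k\nu\,\frac{k\log^2w}{\Lambda}\Big)\le Cc_0.$$

During the first $k$ epochs, $|x|\le8k\ell+\sum_{s<k}D_s$. Fix one of these epochs $s$. For small $c_0$, Markov's inequality shows that, with probability at least $1/2$, both $\sum_{s'<k}D_{s'}\le4k\ell$ and $D_s\le\ell$. On this event $U'=\beta$ throughout. Hence
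$$x_t-\tilde x\in[2\ell,10\ell]\qquad\text{for }m/2\le t\le m.\tag{7}$$

*Step 2: the noise in $y$.* Let $Z_t=\alpha\xi^y_t$. Suppose that $x_t-\tilde x\in[2\ell,10\ell]$, and take $j=\lfloor\tilde x/\ell\rfloor\bmod12$. The factor $w^{-\phi}$ for this $j$ is $1$ at the snapshot and $1/w$ at $\theta_t$. The two actions of a pair have opposite corrections, so
$$\mathrm{Var}_t[c_t^y]\ge cw\Big[\Big(\frac{\cos y_t}w-\cos\tilde y\Big)^2+\Big(\frac{\sin y_t}w-\sin\tilde y\Big)^2\Big]\ge cw\Big(1-\frac1w\Big)^2.$$
With (7), this gives $\mathbb EZ_t^2\ge c\alpha\nu$ for $m/2\le t<m$ in each of the first $k$ epochs.

In the other direction, $\mathbb E_tZ_t^2\le C\alpha\nu\le\alpha$ always holds. Also, $Z_t$ is a sum of $B$ conditionally independent centred terms bounded by $C\nu$. So $\mathbb E_tZ_t^4\le(3\alpha+C\nu^2)\mathbb E_tZ_t^2$. For small $c_0$, Cauchy–Schwarz then gives $\mathbb E_t|Z_t|^3\le\frac34\mathbb E_tZ_t^2$.

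*Step 3: noise forces a gradient.* Let $F(y)=\sin^2y=(\partial_yJ)^2$. We have $y_{t+1}=\bar y+Z_t$, where $\bar y=y_t+\alpha(e^y-\sin y_t)$. Since $|\sin\bar y|\ge(1-\alpha)|\sin y_t|-\alpha|e^y|$,
$$F(\bar y)\ge(1-3\alpha)F(y_t)-\alpha(e^y)^2.$$
Since $F''=2-4F$ and $|F'''|\le4$, Taylor's formula and Step 2 give
$$\mathbb E_tF(y_{t+1})\ge F(\bar y)+(1-2F(\bar y))\,\mathbb E_tZ_t^2-\tfrac23\mathbb E_t|Z_t|^3\ge(1-2\alpha)F(\bar y)+\tfrac12\mathbb E_tZ_t^2.$$
Now $\mathbb E(e^y)^2\le C/N\le Cc_0\nu$. Therefore, in the second half of each of the first $k$ epochs,
$$\mathbb EF(y_{t+1})\ge(1-5\alpha)\,\mathbb EF(y_t)+c\alpha\nu.$$
Since $\Lambda\ge(\log2)^2/c_0$ is large, it follows that $\mathbb EF(y_t)\ge c\nu$ in the last quarter of each of these epochs. ∎

### Main Theorems

**Proof of Theorem 4.3, upper bound.** Take $\alpha=1/4$, $N=\lceil4/\epsilon\rceil$ and $S=\lceil32/(\epsilon m)\rceil$. In both cases below, $m\asymp\Lambda_*$ and $B=O(1/(\epsilon m))$, so the cost is $O(\epsilon^{-2}/\Lambda_*)$.

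Suppose first that $\Lambda_*$ equals its first entry. Take $m=\lceil\Lambda_*\rceil$, $\kappa=48W/\log^2W$ and $B=\lceil\kappa m^2\rceil$. By Lemma A.1, (4) applies with $\sigma=m$. Summing over epochs gives $\mathbb E\|\nabla J(\theta_A)\|^2\le16/T+1/N\le\epsilon$.

Otherwise, take $m=\lfloor\log^2(1/\epsilon)/100\rfloor$ and $B=\lceil1/(\epsilon m)\rceil$. Let $\sigma$ be the first $t$ with $\delta_t>\frac14\log(1/\epsilon)$, capped at $m$. For small $\epsilon$, Lemma A.2 applies with $\kappa=4\epsilon^{-1/2}$.

If $\sigma<m$, then $V\ge16\delta_\sigma^2/m\ge100$. Summing (5) and using $|J|\le1$ gives $\sum_{t<\sigma}\|e+\xi_t\|^2\ge34$. So either $m\|e\|^2\ge1$ or $\sum_{t<\sigma}\|\xi_t\|^2\ge1$. By $\mathbb E\|e\|^4\le C/N^2$ and (3),
$$\Pr(\sigma<m)\le\frac{Cm^2}{N^2}+\frac{\kappa m^2}{16B}\mathbb EV.$$
The steps after $\sigma$ add at most $m$ to the sum of squared gradients, and they lower $8J$ by at most $16$. For small $\epsilon$, we have $(m+16)\Pr(\sigma<m)\le m/N+\frac14\mathbb EV$. Hence (4) yields
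$$\mathbb E\sum_{t<m}\|\nabla J(\theta_t)\|^2\le8\,\mathbb E[J(\theta_m)-J(\tilde\theta)]+2m/N.$$
Summing over epochs gives $\mathbb E\|\nabla J(\theta_A)\|^2\le16/T+2/N\le\epsilon$. ∎

**Proof of Theorem 4.3, lower bound.** Consider meta-parameters that guarantee accuracy $\epsilon$. By Lemma A.3(a), $\alpha<300$. After rescaling, we may assume that $\alpha\le c_0/2$ and that the guarantee holds with accuracy $\Gamma^4\epsilon$ on the bandits above, where $\Gamma$ is absolute. Lemmas A.3(b) and A.4 give
$$\alpha T\ge c/\epsilon,\qquad N\ge c\min\{1,\Lambda\}/\epsilon.$$
Since $S=\alpha T/\Lambda$, we get $SN\ge c\epsilon^{-2}/\max\{1,\Lambda\}$. This proves the claim when $\Lambda\le K\Lambda_*$, where $K\ge2/c_0$ is an absolute constant fixed below.

Suppose that $\Lambda>K\Lambda_*$ and, for a contradiction, that $S(N+mB)\le\epsilon^{-2}/\Lambda_*$. Then $N\ge c/\epsilon$ and $S\le C/(\epsilon\Lambda_*)$. Set
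$$w=\min\{W,\,1/\epsilon,\,c_0B/\alpha\}\ge2,\qquad\nu=\alpha w/B\le c_0,\qquad k=\lceil K\epsilon S/\nu\rceil.$$
We check the hypotheses of Lemma A.5 for small $\epsilon$, using $\log^2(1/\epsilon)\le\Lambda_*\le C\epsilon^{-1/3}$.

- We have $\nu\ge\alpha T/(BT)\ge c\epsilon\Lambda_*$. Hence $k\le S$ and $1/(\nu N)\le c_0$.
- We have $k\nu\le c_0+CK/\Lambda_*\le1$.
- We have $k\log^2w\le\Lambda_*+K\epsilon S\log^2w/\nu$, and the last term is at most $\Lambda_*$. Indeed, if $\nu=c_0$, that term is at most $CK/c_0$. Otherwise $w=\min\{W,1/\epsilon\}$, so $\log^2w/(\epsilon w)\le\Lambda_*^3$, and
$$\frac{K\epsilon S\log^2w}{\nu}=\frac{K\epsilon\,BT\log^2w}{\Lambda w}\le\frac{K\Lambda_*^2}{\Lambda}\le\Lambda_*.$$
- Thus $k\log^2w\le2\Lambda_*\le c_0\Lambda$, and $k^2\log^2w\le C\Lambda_*^2\le c_0N$.

Lemma A.5 now gives $\mathbb E\|\nabla J(\theta_A)\|^2\ge cK\epsilon$, with $c$ independent of $K$. For large $K$ this exceeds $\Gamma^4\epsilon$, a contradiction. ∎

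**Proof of Theorem 4.4.** By rescaling, we may assume that $\alpha$ is below a small absolute constant. The coordinate $y$ will act as a switch operated by the stale force. The switch selects which of two profiles the coordinate $x$ climbs, and each profile rises where the other one falls.

*Construction.* Fix smooth functions with the following properties.

- $Q$ is odd, has period 8 and satisfies $|Q|\le2$. It equals $y$ on $[-1,1]$ and $4-y$ on $[3,5]$, and $Q\ge1$ on $[1,3]$. Let $P$ be a periodic function with $P'=-Q$.
- $\psi:\mathbb R\to[0,1]$ has period 8. It equals $1$ on $[0.3,0.7]$ and vanishes outside $(0.2,0.8)+8\mathbb Z$.
- $H_0$ and $H_1$ have period 12. They satisfy $H_0'=1$ on $[-1,7]$, $H_1'=1$ on $[3,11.5]$ and $H_1'=-1$ on $[12.5,13]$.
- $\phi:\mathbb R\to[0,1]$ has period 24. It equals $0$ on $[-1,4]$ and $1$ on $[5,22]$.

Let $\ell=C_0\log n$, where $C_0\ge1$ is an absolute constant fixed below. Write $\theta=(x,y)$ and $u=x/\ell$, and start at $(0,0.5)$. The target is
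$$J=P(y)+\eta\big[(1-\psi(y))H_0(u)+\psi(y)H_1(u)\big].$$
Here $\eta\le0.05$ is an absolute constant with $\eta|\psi'(y)(H_1(u)-H_0(u))|\le0.05$ for all $u,y$. There are two special actions $j\in\{0,1\}$, each with reward $50$ and probability
$$q_j=n^{-3\phi(u-12j)}\,(3+Q(y))/100.$$
The steered bandit has four actions and weight variance $O(n^3)$. Its derivative bounds do not depend on $C_0$.

Call the snapshot of epoch $s$ *docked* if $|u-12s|\le0.55$ and $y\in[0.35,0.65]+8\mathbb Z$. The first snapshot is docked. We show that, outside events of total probability at most $1/n$, a docked snapshot leads to an epoch of large gradients and to another docked snapshot. Shifting $u$ by 12 only exchanges the special actions, so we describe epoch $s=0$. Call an iterate *near* if $u\in[-1,4]$, and *far* if $u\in[5,22]$.

*Step 1: the effective drift.* At a far iterate, action $0$ has probability at most $n^{-3}$. Modify the algorithm by deleting the correction of this action at far iterates, and likewise in every epoch with a docked snapshot. The two algorithms coincide with probability at least $1-n^{-2}$, and we analyse the modified one.

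At a docked snapshot,
$$\partial_xq_0=\partial_xq_1=0,\qquad50\,\partial_yq_0=\tfrac12,$$
and $q_1$ is within a factor 5 of its global minimum. By (1), the $x$-component of every correction is therefore bounded by $C$. The $y$-component of every retained correction is bounded by $C$ at near and far iterates.

At a far iterate, the deletion adds $50(\nabla q_0(\tilde\theta)-\nabla q_0(\theta_t))$ to the mean of $v_t$. This vector is $(0,\frac12-\frac12n^{-3}Q'(y_t))$. Set $\gamma_u=\eta/\ell^2$ and $\gamma_y=0.1$, and define the *drifts*
$$b^u=\gamma_u\big[(1-\psi)H_0'+\psi H_1'\big],\qquad b^y=\begin{cases}\partial_yJ&\text{at near iterates,}\\ \partial_yJ+\frac12&\text{at far iterates.}\end{cases}$$
We claim that, with probability at least $1-Cn^{-2}$, every epoch with a docked snapshot satisfies
$$\Big|z_{t'}-z_t-\alpha\sum_{i=t}^{t'-1}b_i^z\Big|\le0.01+0.2\gamma_z\alpha(t'-t)\qquad\text{for all }t<t'.\tag{8}$$
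For $z=u$ there is no restriction on $t,t'$. For $z=y$, the iterates $t,\dots,t'-1$ must be all near or all far.

To prove the claim, note that $N\ge C\ell^2\log n$. Hoeffding's inequality then gives $\|e\|\le\eta/(10\ell)$, except with probability $n^{-3}$ per epoch. The rest of the error, apart from the $O(n^{-3})$ term above, comes from a sum of $B(t'-t)$ martingale differences bounded by $C\alpha/B$. For $z=y$, we set these differences to zero at iterates that are neither near nor far. By Azuma's inequality, the sum exceeds $a_0+a_1\alpha(t'-t)$ in absolute value with probability at most $2\exp(-ca_0a_1B/\alpha)$. Use $(a_0,a_1)=(\ell/100,\eta/(10\ell))$ for $x$ and $(0.01,0.01)$ for $y$. Since $B\ge C\log n$, this probability is at most $n^{-4}$. A union bound proves the claim.

Where (8) applies, one step moves $z$ by at most $0.02$, because $\alpha$ is small. We will use two consequences of (8), together with their mirror images.

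- **Advance.** While $b^z\ge\gamma_z$, the coordinate $z$ increases at speed at least $0.8\gamma_z$, up to an additive error of $0.01$.
- **Barrier.** Suppose that $b^z\ge\gamma_z$ whenever $z\in[a-0.1,a]$. Then, once $z\ge a$, it stays above $a-0.05$. This follows by applying the first property from the step after the last visit to $[a,\infty)$.

*Step 2: escape from the unstable point.* Consider the region where $u\in[5,7]$ and $y\in(3.3,3.7)$ modulo 8. There $\psi=0$, $P'=y-4$ and $Q'=-1$. So, for a bounded $y^*$ that is constant during the epoch,
$$y_{t+1}-y^*=(1+\alpha)(y_t-y^*)+Z_t,\qquad\mathbb E_tZ_t=0.$$
We have $\partial_yh\le-0.85$ at the snapshot and $\partial_yh\ge-0.7$ in the region. The steering and null actions thus have $y$-corrections that differ by at least a constant. Hence $\mathbb E_tZ_t^2\asymp\alpha^2/B$ and $\mathbb E_tZ_t^4\le C\alpha^4/B^2$.

Start a block of $t_0=\lceil C\log n/\alpha\rceil$ steps inside the region, at a time that we relabel $0$. After the first exit, replace $Z_t$ by independent signs times $\alpha/\sqrt B$. Put
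$$M=y_0-y^*+\sum_{t<t_0}(1+\alpha)^{-t-1}Z_t.$$
Then $\mathbb EM^2\ge(y_0-y^*)^2+c\alpha/B$, and Burkholder's inequality gives $\mathbb EM^4\le C(\mathbb EM^2)^2$. By the Paley–Zygmund inequality, $|M|\ge c\sqrt{\alpha/B}$ with probability at least $c$.

Staying in the region for the whole block forces $|M|\le C(1+\alpha)^{-t_0}$. This is smaller than $c\sqrt{\alpha/B}$, because $B/\alpha=mB/\Lambda\le n$. So each block produces an exit with conditional probability at least $c$.

Apply this to $C\log n$ consecutive blocks, beginning when $u$ first reaches $5.5$. Except with probability $n^{-3}$ per epoch, the iterate is outside the region at some moment within time $C_1\log^2n$, where $C_1$ does not depend on $C_0$. Fix $C_0$ so that $\ell^2/2\ge C_1\log^2n+100$.

*Step 3: one epoch.* Exclude the events above, whose total probability is at most $Cn^{-2}\le1/n$. The epoch then passes through four phases.

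(i) *The switch turns off.* At near iterates, $b^y\le-0.1$ on $[0.1,1]$ and $b^y\ge0.1$ on $[-1,-0.1]$. So $y$ stays in $[-0.15,0.7]$, and it reaches $0.1$ within time $10$. It then stays in $[-0.15,0.15]$, where $\psi=0$. During that initial time, $u$ moves by at most $0.05$. Afterwards $b^u=\gamma_u$, so $u$ advances to $3.5$ while remaining near. Throughout this phase, either $y\le0.2$ and $\partial_xJ=\eta/\ell$, or $y>0.2$ and $|\partial_yJ|\ge0.15$.

(ii) *The weights degenerate.* For $u\in[3,7]$, we have $\partial_xJ=\eta/\ell$ whatever the value of $y$. So $u$ advances to $5.5$. Large weights may throw $y$ anywhere during this phase, and we need no control on it.

(iii) *The switch turns on.* Next, $u$ advances to $6.5$ while staying in $[5,7]$. By (8), this takes time at least $\ell^2/2$. The iterates are now far, so $b^y\le-0.1$ on $[0.6,3.4]$ and $b^y\ge0.1$ on $[3.6,8.4]$, modulo 8. By Step 2, $y$ is outside $(3.3,3.7)$ at some moment within time $C_1\log^2n$. Within a further time $100$, it enters $[0.4,0.6]$ modulo 8. It then stays in $[0.35,0.65]$ for as long as the iterates are far. Throughout this phase, $\partial_xJ=\eta/\ell$.

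(iv) *Docking.* Now $\psi=1$, so $b^u=\gamma_uH_1'(u)$. Thus $u$ advances to $11.5$, and then stays in $[11.45,12.55]$. These iterates are far, so the confinement of $y$ persists. Throughout this phase, $|\partial_yJ|\ge0.35$.

The coordinate $u$ reaches $11.5$ within time $C/\gamma_u\le C\log^2n\le\Lambda$. The next snapshot is therefore docked. Every iterate of the epoch has $\|\nabla J\|\ge\eta/\ell$, and induction on the epochs completes the proof. ∎

**Proof of Theorem 5.1.** Let $\sigma$ be the number of steps in an epoch. For $t<\sigma$ we have $\delta_t\le1$. By Lemma A.1, Lemma A.2 therefore applies with $\kappa=30$.

Let $K$ be the number of epochs ended by the distance test. Each of them has $V\ge16/m$, and there are at most $T/m+1+K$ epochs in total. Summing (4) over the epochs gives
$$16\ge T\,\mathbb E\|\nabla J(\theta_A)\|^2+\Big(\frac4m-\frac mN\Big)\mathbb EK-\frac{T+m}N.$$
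Since $N\ge m^2$ and $T\ge m$, we obtain both $\mathbb E\|\nabla J(\theta_A)\|^2\le16/T+2/N\le\epsilon$ and $\mathbb EK\le Cm$. The expected number of trajectories is at most
$$TB+N(T/m+1+Cm)=O(\epsilon^{-5/3}).\qquad∎$$
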